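# Second-Order Bias of Monotone Spline and Step-Function Estimators for Panel Count and Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

In the proportional mean model for panel count data, monotone spline and step-function estimators of the regression parameter agree to first order. We determine the next term of their expansions. We assume boundedly many continuously distributed visits (separated, for the full likelihood), a smooth strictly increasing baseline, a smooth least favorable direction, equally spaced knots, and a fixed bound on the fitted log baseline. With $m$ knots, not too few, the next term is a nonrandom bias of order at most $\min(m,n^{1/3})/n$. We give a formula for it, part of which is caused by the monotonicity constraint. For step functions, and for splines with order $n^{1/3}$ knots, the normal approximation has error of exact order $n^{-1/6}$ unless the leading coefficient vanishes. For step functions the bootstrap recovers only the fraction $2^{2/3}-1$ of the bias. A half-sample correction removes the bias for every number of knots covered. The results also apply to interval-censored transformation models. In the Cox model with current status data and covariate-independent inspections, they show that maximum likelihood inflates every nonzero effect.

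KEY WORDS: Bias correction; Bootstrap; Chernoff distribution; Counting process; Edgeworth expansion; Empirical process; Monotone polynomial splines.

## 1. INTRODUCTION

Panel count data record a counting process $\mathbb N$ at a few visits, whose number and timing vary between subjects. Covariate effects are usually described by the proportional mean model
$$E\{\mathbb N(t)\mid Z\}=\Lambda_0(t)\exp(\beta_0^TZ).\tag{1}$$
Zhang (2002) and Wellner and Zhang (2007) estimated $(\beta_0,\Lambda_0)$ from a Poisson pseudo-likelihood or likelihood, fitting $\Lambda_0$ by a nondecreasing step function. Lu, Zhang, and Huang (2009) fitted $\log\Lambda_0$ by B-splines with nondecreasing coefficients. They used order $n^{1/3}$ knots and obtained standard errors by the bootstrap. Their estimators of $\beta_0$ have the same limit laws as the step-function estimators, and their simulations showed almost no difference.

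It remains to be understood whether smoothing the baseline matters for $\beta_0$, and how accurate the normal and bootstrap approximations are. The same questions arise in the Cox model with interval censoring (Huang, 1996). For likelihood models with a cube-root nuisance estimator, Cheng and Kosorok (2008) bounded the remainder in the linear expansion of $\sqrt n(\hat\beta-\beta_0)$ by $O_p(n^{-1/6})$. Cheng and Huang (2010) proved first-order validity of the semiparametric bootstrap. Exact higher-order terms are known for some unconstrained smoothers; see Dalalyan, Golubev, and Tsybakov (2006) and Cattaneo, Jansson, and Ma (2019). We know of no earlier result that identifies this term when the nuisance function is estimated under a monotonicity constraint.

In this article we identify it, under the conditions of Section 3, for step functions and splines together. The term is deterministic. It contains two contributions of the kind familiar from models with many parameters. A third contribution, due to the constraint, enters once the number of knots reaches order $n^{1/3}$. The formula yields the leading errors of the normal and bootstrap approximations, and a correction that requires two additional fits. In model (1) the term vanishes when the visits are independent of the covariates, as they were in the simulations just mentioned. It need not vanish otherwise.

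Related work on monotone functions includes Meyer and Woodroofe (2000) on degrees of freedom, Durot (2007) on integrated errors, and Dai, Song, Barber, and Raskutti (2020) on pointwise bias. Tang, Banerjee, and Kosorok (2012) and Ren (2026) studied a transition from normal to Chernoff limits for isotonic estimators on grids with order $n^{1/3}$ points. These works use the explicit structure of isotonic regression. That structure is absent for overlapping B-splines and for likelihoods that link several visits. We work instead with the variational inequality satisfied by the estimator.

Section 2 defines the estimators, and Section 3 states the results. Section 4 evaluates the bias in examples. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2. SPLINE AND STEP-FUNCTION ESTIMATORS

We observe $n$ independent copies of $X$. It consists of covariates $Z\in\mathbb R^p$, visit times $T=(T_1,\dots,T_K)$ with $\sigma\le T_1<\dots<T_K\le\tau$, and counts $N_j=\mathbb N(T_j)$. Given $Z$, the pair $(K,T)$ is independent of $\mathbb N$. Write $g=\log\Lambda$, $\theta=(\beta,g)$, and $y_j(\theta)=\beta^TZ+g(T_j)$. One subject's log pseudo-likelihood and log likelihood are
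$$\ell(y)=\sum_{j=1}^K(N_jy_j-e^{y_j}),\tag{2}$$
$$\ell(y)=N_1y_1+\sum_{j=2}^K(N_j-N_{j-1})\log(e^{y_j}-e^{y_{j-1}})-e^{y_K}.\tag{3}$$
The domain $D$ of (2) is $\mathbb R^K$, and that of (3) is the cone $\{y_1<\dots<y_K\}$. The process $\mathbb N$ need not be Poisson. More generally, we allow any response and any criterion $\ell(y)=\ell(y;X)$ on one of these domains that satisfies C3 below.

Fix a spline order $l\ge2$, a constant $M_0$, and a compact convex set $\mathcal R\subset\mathbb R^p$. Take a nonrandom number $m$ of interior knots with spacing $h=(\tau-\sigma)/(m+1)$, and define
$$\mathcal G_h=\Big\{\sum_j\alpha_jB_j:\ -M_0\le\alpha_1\le\dots\le\alpha_{m+l}\le M_0\Big\}.$$
Let $\mathcal G_0$ be the class of all nondecreasing functions from $[\sigma,\tau]$ to $[-M_0,M_0]$. The estimator $\hat\theta=(\hat\beta,\hat g)$ is any maximizer of $\mathbb P_n\ell(y(\theta))$ over $\mathcal R\times\mathcal G_h$. We call the case $h=0$ the step-function estimator.

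Let $\hat\beta^*$ be computed with the same $h$ from $n$ subjects resampled with replacement. Their empirical measure is $\mathbb P_n^*$.

For the correction, take $n$ even for simplicity and split the sample into halves. Fit each half with a spacing $h'$ such that $h'/h\to2^{1/3}$, taking $h'=0$ if $h=0$. With $\bar\beta$ the average of the two estimates, put
$$\tilde\beta=\hat\beta-\frac{\bar\beta-\hat\beta}{2^{2/3}-1}.\tag{4}$$
This is Quenouille's (1949) device, with a different exponent and a change of knots.

## 3. ASYMPTOTIC RESULTS

Subscripts on $\ell$ denote derivatives in $y$, evaluated at $y(\theta_0)$ unless another argument is shown. The norm $\|\cdot\|$ is that of $L_2[\sigma,\tau]$ or of $\mathbb R^p\times L_2[\sigma,\tau]$.

**C1:** $K$ and $Z$ are bounded, $\beta_0$ is interior to $\mathcal R$, and $\sup|g_0|<M_0$.

**C2:** Given $(K,Z)$, the vector $T$ has a density bounded by a constant. For some $c>0$ and all $(\gamma,\phi)\in\mathbb R^p\times L_2$,
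$$E\sum_j\{\gamma^TZ+\phi(T_j)\}^2\ge c\|(\gamma,\phi)\|^2.$$

**C3:** The criterion is concave and upper semicontinuous on the closure of $D$, with values in $[-\infty,\infty)$, and is four times continuously differentiable on $D$. On each compact subset of $D$:

- its derivatives of orders one to four are bounded by a constant times a variable $G\ge1$, where $E(G^q\mid K,T,Z)$ is bounded for every $q$;
- the conditional mean of its Hessian given $(K,T,Z)$ is uniformly negative definite.

Also $E(\ell_j\mid K,T,Z)=0$. If $D$ is the cone, then $T_j-T_{j-1}\ge s_0$ for $j\ge2$ and a constant $s_0>0$.

The least favorable direction $\phi^*\in L_2^p$ is the projection defined by
$$E\sum_{j,k}\ell_{jk}\,\zeta_j\,\phi(T_k)=0\quad\text{for all }\phi\in L_2,\qquad \zeta_j=Z-\phi^*(T_j).\tag{5}$$
Put
$$S=\sum_j\ell_j\zeta_j,\qquad \eta_k=\sum_j\ell_{jk}\zeta_j,\qquad \mathcal J=-E\sum_k\eta_k\zeta_k^T,\qquad\Sigma=\mathcal J^{-1}E(SS^T)\mathcal J^{-1}.$$
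The matrix $\mathcal J$ is positive definite by C2 and C3. For variables $Y_k$ attached to the visits, define the density $\langle Y_k\rangle$ by $E\sum_kY_k\phi(T_k)=\int\phi\,\langle Y_k\rangle\,dt$. Let
$$A=\langle-\ell_{kk}\rangle,\qquad V=\langle\ell_k^2\rangle,\qquad U=\langle\eta_k\ell_k\rangle,\qquad H=\Big\langle\sum_j\ell_{jkk}\zeta_j\Big\rangle.$$

**C4:** On $[\sigma,\tau]$ we have $g_0'>0$. Either $g_0,\phi^*\in C^1$ and $h=O(n^{-1/3})$, or $g_0,\phi^*\in C^2$ and $nh^5\to0$.

**C5:** The functions $A,V,U,H$, and $\langle\eta_k\eta_k^T\rangle$ are continuous on $[\sigma,\tau]$, and $V>0$.

*Remark 1.* In model (1), C3 holds with $G=1+\mathbb N(\tau)$ if each moment of $\mathbb N(\tau)$ given $Z$ is bounded and, for (3), the visits are separated. Indeed, the negative Hessian of (3) is the quadratic form
$$e^{y_K}v_K^2+\sum_{j\ge2}(N_j-N_{j-1})\frac{e^{y_j-y_{j-1}}}{(e^{y_j-y_{j-1}}-1)^2}(v_j-v_{j-1})^2.$$
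C4 puts no upper bound on $m$ and includes $h=0$. If $m=o(n^{2/3})$, the proof shows that the bounds $\pm M_0$ are inactive outside an event of probability $O(n^{-q})$, for every $q$. By concavity they can then be dropped, which gives the spline estimators of Lu et al. (2009).

The bias involves two functions that depend only on the spline order. Let $W$ be two-sided Brownian motion and let $\lambda\ge0$. Let $u_L$ minimize
$$\int_{-L/2}^{L/2}u^2\,dx-2\int_{-L/2}^{L/2}u\,dW\tag{6}$$
over $L$-periodic $u$ such that $x+u(x)$ is a spline with knots $\lambda\mathbb Z$ and nondecreasing coefficients. Here $L$ is a multiple of $\lambda$. For $\lambda=0$, $L$ is arbitrary and $x+u(x)$ need only be nondecreasing. Integrating over one period, define the risk and the degrees of freedom per unit length,
$$r(\lambda)=\lim_{L\to\infty}L^{-1}E\int u_L^2\,dx,\qquad d(\lambda)=\lim_{L\to\infty}L^{-1}E\int u_L\,dW.$$
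Let $\mathbb C=\arg\min_x\{W(x)+x^2\}$ have Chernoff's distribution.

**Theorem 1 (Risk and Degrees of Freedom).** The limits exist and are continuous on $[0,\infty)$, and $d(\lambda)>r(\lambda)$ for every $\lambda$. Moreover,
$$r(0)=4^{2/3}E\mathbb C^2,\qquad d(0)=2r(0),\qquad\lim_{\lambda\to\infty}\lambda r(\lambda)=\lim_{\lambda\to\infty}\lambda d(\lambda)=1.$$

The values at zero belong to the classical theory. We have $r(0)\approx0.664$ by Groeneboom and Wellner (2001), and $d(0)$ agrees, after rescaling, with the jump intensity computed by Groeneboom (2011).

Now put
$$\nu_n(t)=\{n\,g_0'(t)^2A(t)^2/V(t)\}^{1/3},\qquad r_n=\nu_n\,r(\nu_nh),\qquad d_n=\nu_n\,d(\nu_nh),$$
$$b(n,h)=\frac1n\,\mathcal J^{-1}\int_\sigma^\tau\Big\{\frac{HV}{2A^2}\,r_n+\frac UA\,d_n-\frac{\phi^{*\prime}}{g_0'}\frac VA\,(d_n-r_n)\Big\}dt.\tag{7}$$
Let $k_n=\min(h^{-1},n^{1/3})$, so that $b(n,h)=O(k_n/n)$. Write $Y_n=o_r(c_n)$ if $P(|Y_n|>\epsilon c_n)=O(n^{-q})$ for all $\epsilon>0$ and all $q$.

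**Theorem 2 (Second-Order Expansion).** Under C1–C5,
$$\hat\beta-\beta_0=\mathcal J^{-1}\mathbb P_nS+b(n,h)+o_r(k_n/n),$$
$$\hat\beta^*-\beta_0=\mathcal J^{-1}\mathbb P_n^*S+b(n/2,h)+o_r(k_n/n).$$
The second statement refers to the joint law of the data and the resampling.

*Remark 2.* If $nh^3\to0$, in particular for step functions, then
$$n^{2/3}b(n,h)\to r(0)\,\mathcal J^{-1}\int\Big(\frac{g_0'^2A^2}{V}\Big)^{1/3}\Big\{\frac{HV}{2A^2}+\frac{2U}A-\frac{\phi^{*\prime}V}{g_0'A}\Big\}dt.\tag{8}$$
If $nh^3\to\infty$, the constraint term disappears and
$$nh\,b(n,h)\to\mathcal J^{-1}\int\Big\{\frac{HV}{2A^2}+\frac UA\Big\}dt.\tag{9}$$
The spline and step-function estimates from the same data differ by the nonrandom vector $b(n,h)-b(n,0)$, up to $o_r(n^{-2/3})$.

Fix a contrast $\gamma$ with $s_\gamma^2=\gamma^T\Sigma\gamma>0$. Put $\epsilon_n=k_n/\sqrt n$ and
$$\mu_n=\sqrt n\,\gamma^Tb(n,h)/s_\gamma,\qquad\mu_n^*=\sqrt n\,\gamma^T\{b(n/2,h)-b(n,h)\}/s_\gamma.$$

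**Theorem 3 (Normal and Bootstrap Approximations).** Under C1–C5, uniformly in $z$,
$$P\{\sqrt n\,\gamma^T(\hat\beta-\beta_0)/s_\gamma\le z\}=\Phi(z)-\mu_n\Phi'(z)+o(\epsilon_n),$$
$$P^*\{\sqrt n\,\gamma^T(\hat\beta^*-\hat\beta)/s_\gamma\le z\}=\Phi(z)-\mu_n^*\Phi'(z)+o_r(\epsilon_n),$$
where $P^*$ is conditional on the data. If $nh^3\to\infty$, then $\mu_n^*=\mu_n+o(\epsilon_n)$. If $nh^3\to0$, then $\mu_n^*=(2^{2/3}-1)\mu_n+o(n^{-1/6})$.

*Remark 3.* For step functions, both approximations therefore have error of exact order $n^{-1/6}$ whenever $\gamma$ is not orthogonal to the limit in (8). The bootstrap is known to fail at first order for pointwise isotonic estimates (Kosorok, 2008; Sen, Banerjee, and Woodroofe, 2010). Theorem 3 shows how this failure reaches the regression parameter.

Let $\hat s_\gamma$ be the bootstrap interquartile range of $\sqrt n\,\gamma^T\hat\beta^*$, divided by $2\Phi^{-1}(3/4)$.

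**Theorem 4 (Bias Correction).** Under C1–C5, $\tilde\beta-\beta_0=\mathcal J^{-1}\mathbb P_nS+o_r(k_n/n)$, and
$$\sup_z\big|P\{\sqrt n\,\gamma^T(\tilde\beta-\beta_0)/\hat s_\gamma\le z\}-\Phi(z)\big|=o(\epsilon_n).$$

The correction leaves the asymptotic variance unchanged. It requires no estimate of any function in (7).

## 4. EXAMPLES

Conditions C1–C5 are assumed in the bias calculations below.

*Example 1 (Pseudo-likelihood).* For (2), $\eta_k=-e^{y_k}\zeta_k$. Hence $U=0$, and $H=\langle\eta_k\rangle=0$ by (5). For any counting process,
$$b(n,h)=-\frac1n\mathcal J^{-1}\int\frac{\phi^{*\prime}V}{g_0'A}(d_n-r_n)\,dt,\qquad\phi^*=\frac{\langle Ze^{\beta_0^TZ}\rangle}{\langle e^{\beta_0^TZ}\rangle}.$$
This bias is entirely due to the constraint.

Consider a two-arm trial in which the ratio of the visit density in the treated arm to that in the control arm has a positive derivative. Then $\phi^{*\prime}>0$. Since $d>r$, the bias is negative and of exact order $n^{-2/3}$ whenever $h=O(n^{-1/3})$, even if $\beta_0=0$. With $o(n^{1/3})$ knots it is $o(m/n)$.

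*Example 2 (Visits independent of covariates).* For both (2) and (3), the constant $\phi^*=E(Ze^{\beta_0^TZ})/Ee^{\beta_0^TZ}$ solves (5). For (3) this follows from $\sum_j\ell_j(y)=N_K-e^{y_K}$, which gives $\eta_k=-e^{y_K}\zeta_K1\{k=K\}$. As in Example 1, $U=H=0$. Therefore $b(n,h)=0$ for every $h$.

*Example 3 (Interval censoring).* Let an event time have conditional distribution function $F(\beta_0^TZ+g_0(t))$ and be independent of $(K,T)$ given $Z$. Suppose $f=F'$ is positive and smooth, with $(\log f)''<0$. This includes the Cox, proportional odds, and probit models.

The criterion is $\log\{F(y_j)-F(y_{j-1})\}$ for the interval containing the event, where $y_0=-\infty$ and $y_{K+1}=\infty$. Its mixed derivative is positive. The sum of its first derivatives is the $f$-weighted mean of $f'/f$ over $(y_{j-1},y_j)$, which has a negative derivative in each finite endpoint. Its Hessian in these endpoints is thus negative definite by diagonal dominance. With separated visits every interval has probability bounded below, so C3 holds.

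Now take current status data, $K=1$, with $T$ independent of $Z$. Put $q=f/\{F(1-F)\}$ and $w=fq$. Given $(T,Z)$, the means of $-\ell_{11}$, $\ell_1\ell_{11}$, and $\ell_{111}$ are $w$, $fq'$, and $-w'-fq'$. Also $V=A$ and $\phi^{*\prime}/g_0'=E(w'\zeta_1\mid T=t)/E(w\mid T=t)$. Substitution in (7) gives
$$b(n,h)=\frac1n\mathcal J^{-1}\int\Big(d_n-\frac{r_n}2\Big)\operatorname{Cov}_t\Big\{Z,\,-\frac{f'}f\big(\beta_0^TZ+g_0(t)\big)\Big\}dt,$$
where $\operatorname{Cov}_t$ is taken under the law of $Z$ tilted by $w$.

Since $-f'/f$ is increasing, $\beta_0^T\mathcal Jb(n,h)$ is positive and of exact order $k_n/n$ whenever $\beta_0\ne0$. In this sense maximum likelihood inflates every nonzero effect. For step functions the inflation has order $n^{-2/3}$.

## 5. FINAL REMARKS AND FURTHER PROBLEMS

Smoothing the baseline affects the regression estimate at second order. In general it reduces the order of the bias only when $m=o(n^{1/3})$, and in that range the bootstrap also reproduces the bias. These findings concern one-sided errors. The term $\mu_n\Phi'(z)$ cancels from the total coverage of an equal-tailed interval. We have not studied finite-sample performance.

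For step functions, our proof uses the bound $M_0$, which Wellner and Zhang (2007) do not impose. It also excludes nonseparated visits for the full likelihood, baselines with flat stretches, and data-selected knots. These cases, and the size of the error that remains after (4), are not settled here.

## APPENDIX: PROOFS AND TECHNICAL DETAILS

The letters $c$ and $C$ denote positive constants that do not depend on $n$. Two devices come from the calculus of variations: De Giorgi's cutoff on an annulus of small energy, and rescaling about a random location (Alberti and Müller, 2001). Composing a direction with the monotone estimator follows Huang (1996).

We index B-spline coefficients by their Greville sites. When the spacing is zero, every point is a site and the coefficients are the function values. We use the following facts (de Boor, 2001):

- A spline is a convex combination of the coefficients whose B-splines are nonzero at the point. We call these coefficients active.
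- The coefficients of a linear function are its values at the sites.
- For spacing $h>0$, $\alpha_j^2\le Ch^{-1}\int_{\operatorname{supp}B_j}(\sum_i\alpha_iB_i)^2$.

Thus domination of coefficients in absolute value implies domination of local $L_2$ norms, up to a constant and an enlargement of the interval by $Ch$.

Let $[v]_I$ be the supremum of the absolute coefficients of $v$ active on $I$, plus their total variation. It bounds the supremum plus variation of $v$ on $I$. Writing $w(I')$ for the increment of $w$ over an interval, integration by parts gives
$$\Big|\int_Iv\,dw\Big|\le C[v]_I\sup_{I'\subset I}|w(I')|.\tag{A1}$$
Suppose $v_n\to v$ in $L_1(I)$ with bounded suprema and variations, and $w_n\to w$ uniformly with $w$ continuous. Approximating $w$ by smooth functions in (A1) gives
$$\int_Iv_n\,dw_n\to\int_Iv\,dw.\tag{A2}$$

Next suppose $f+e$ has nondecreasing coefficients, and those of $f$ have difference quotients in $[0,L_0]$. Let $e_j$ be active at $t$. If $h\ge x$, or if $[t-x,t+x]$ lies in the domain, then
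$$|e_j|\le C\big\{L_0\,x\,1(h<x)+x^{-1/2}\|e\|_{L_2(t\pm C(x+h))}\big\}.\tag{A3}$$
To see this, compare $e_j$ with the $\lceil x/h\rceil$ coefficients starting at $j$ in each direction, average, and use the third fact above. For $h=0$, average over an interval of length $x$.

### A variational inequality on the line

Fix a large $M$. Consider spacings $\lambda\in[0,M]$ and slopes $\kappa\in[1/M,\infty]$ such that $\kappa\le M$ or $\lambda\ge1/M$. The knots are $\lambda(\mathbb Z-x_0)$, with offset $x_0\in[0,1]$.

Let $f$ have coefficient difference quotients in $[\kappa/2,2\kappa]$. Unless stated otherwise, $f(x)=\kappa x$. Let $\mathcal K$ consist of the $u$ for which $f+u$ has nondecreasing coefficients. For $\kappa=\infty$ it consists of all splines on these knots. For $u\in\mathcal K$,
$$[u]_{[i,i+1]}\le C\big(1+\|u\|_{L_2[i-C,i+C]}\big).\tag{A4}$$
Indeed, (A3) bounds the coefficients. If $\lambda\ge1/M$, only boundedly many are active. Otherwise $\kappa\le M$, and monotonicity bounds their variation.

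Write $\|u\|_R$ for the norm of $L_2[-R,R]$. We say that $u\in\mathcal K$ is a *solution on $[-R,R]$ with noise $w$* if
$$\int uv\,dx\ge\int v\,dw\quad\text{whenever }\operatorname{supp}v\subset[-R,R]\text{ and }u+v\in\mathcal K.\tag{A5}$$
It is a *tempered solution* if this holds for all $R$ and $\|u\|_R^2=O(R^{3/2})$.

**Lemma A1.** Let $u,\tilde u\in\mathcal K$, $z=\tilde u-u$, and $Q=1+\|u\|_{2R}+\|\tilde u\|_{2R}$. If $R/Q$ exceeds a sufficiently large constant, there are $R'\in[R,3R/2]$ and $v$ supported in $[-2R,2R]$ such that $u+v\in\mathcal K$, $\tilde u-v\in\mathcal K$, $v=z$ on $[-R',R']$, and
$$\int_{|x|>R'}(v^2+|zv|)\le C\frac QR\int_{R/2<|x|<2R}z^2.$$

*Proof.* Give $v$ the coefficients of $z$ at the sites active on $[-R',R']$. If $\kappa=\infty$, set the others to zero.

Otherwise, let $F$ and $\tilde F$ be the coefficient families of $f+u$ and $f+\tilde u$, and let $s$ be the last active site. Interchanging $u$ and $\tilde u$ if necessary, suppose $\tilde F_s\ge F_s$. At sites $x\ge s$ put
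$$v_x=(\tilde F_s-F_x)_+.$$
There $F+v=\max(F,\tilde F_s)$ is nondecreasing. So is $\tilde F-v$, because $v$ is nonincreasing. Also $|v_x|\le|z_x|$. Treat the left side by reflection.

By (A4), the coefficients of $u$ and $\tilde u$ in $[-7R/4,7R/4]$ are bounded by $CQ$. Since $f$ increases at rate at least $1/(2M)$, $v$ vanishes for $|x|>R'+CQ$. In both cases the integral to be bounded is at most $C\int z^2\,1\{||x|-R'|\le CQ\}$. Average over $R'\in[R,3R/2]$. ∎

**Lemma A2.** (a) There is at most one tempered solution with a given noise.

(b) Suppose the spacings, slopes, and offsets converge, and the difference quotients of $f_n$ are $\kappa_n\{1+o(1)\}$ locally uniformly. Let $u_n$ be solutions on $[-R_n,R_n]$, $R_n\to\infty$, with noises $w_n$ converging locally uniformly to a continuous $w$. Suppose
$$Q_n=\int_{|x|\le R_n}u_n^2(1+|x|)^{-3/2}dx$$
is bounded. Then the limiting problem has a tempered solution $u$, and $u_n\to u$ locally in $L_2$, with locally bounded suprema and variations.

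*Proof.* (a) For two tempered solutions, use $v$ and $-v$ from Lemma A1 in (A5), and add. This gives $\int zv\le0$. Hence $\|z\|_R^2\le CR^{-1/4}\|z\|_{2R}^2$ for large $R$. Seven iterations give $\|z\|_R^2=O(R^{-1/4})$, so $z=0$.

(b) By (A4) and Helly's theorem, every subsequence has a further subsequence converging locally in $L_2$ to some $u\in\mathcal K$ with $\|u\|_R^2=O(R^{3/2})$. Let $v$ have compact support, with $u+v\in\mathcal K$. By (A2) and part (a), it suffices to find $v_n\to v$ in $L_2$ with $u_n+v_n\in\mathcal K_n$, bounded variations, and a common compact support.

If $\kappa=\infty$, give $v_n$ the coefficients of $v$. This is feasible for large $n$, because the coefficients of $u_n$ are locally bounded and $\kappa_n\to\infty$.

If $\kappa<\infty$, add constants so that $f_n\to f$ locally uniformly. Define $\tilde u_n$ by giving $f_n+\tilde u_n$ the coefficients of $f+u+v$. When $\lambda=0$, use the values of that function at the sites. Then $\tilde u_n\in\mathcal K_n$ and $\tilde u_n-u_n\to v$ locally in $L_2$. Apply Lemma A1 to $u_n$ and $\tilde u_n$, with a large fixed $R$ such that $\operatorname{supp}v\subset[-R/2,R/2]$. The resulting $v_n$ converge to $v$, and (A4) bounds their variations. ∎

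### Proof of Theorem 1 (Risk and Degrees of Freedom)

Consider (6) with general $(\lambda,\kappa,x_0)$. A unique minimizer exists by (A1), (A4), Helly's theorem, and strict convexity. Comparison with zero gives $\int u_L^2\le\int u_L\,dW$. By (A1), (A4), and the Cauchy–Schwarz inequality, $E\int u_L^2\le CL$. Invariance under shifts of the knot lattice then gives $E\int_Iu_L^2\le C$ for every unit interval $I$.

The first-order conditions show that replacing $dW$ by $dW+k\,dx$ moves $u_L$ in $L_2$ by at most the $L_2$ norm of $k$. Gaussian concentration therefore gives
$$E\|u_L\|_{L_2(I)}^4\le C.\tag{A6}$$

The function $u_L$ is a solution on $[-L/3,L/3]$, and its $Q_L$ has bounded mean. By Fatou's lemma, $\liminf Q_L<\infty$ almost surely. Lemma A2 shows that a tempered solution $u$ exists almost surely, and that $u_L\to u$ locally in $L_2$ in probability.

Take the offset uniform. By (A2), (A4), and (A6), the two limits exist and equal
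$$r(\lambda,\kappa)=E\int_0^1u^2\,dx,\qquad d(\lambda,\kappa)=E\int_0^1u\,dW.\tag{A7}$$
The bound (A6) passes to $u$. The same argument applied to tempered solutions proves continuity in $(\lambda,\kappa)$, including at $\kappa=\infty$. Brownian scaling gives
$$r(\lambda/c,c^{3/2})=c\,r(\lambda),\qquad d(\lambda/c,c^{3/2})=c\,d(\lambda).\tag{A8}$$
For $(\lambda,\kappa)=(1,\infty)$, $u_L$ is a projection on a space of dimension $L$. Thus $r(1,\infty)=d(1,\infty)=1$, which proves the limits as $\lambda\to\infty$.

Let $\lambda=0$ and $\kappa=1$. Put $Y(x)=x^2/2+W(x)$, and let $\underline Y$ be its greatest convex minorant. The process $u=\underline Y'-x$ is stationary with marginal law $4^{1/3}\mathbb C$ (Groeneboom, 1989). It has tempered growth by Fubini's theorem. Since $Y=\underline Y$ on the support of $d\underline Y'$, every feasible $v$ satisfies
$$\int uv-\int v\,dW=\int(Y-\underline Y)\,d(\underline Y'+v)\ge0.$$
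So $u$ is the tempered solution, and $r(0)=4^{2/3}E\mathbb C^2$.

The function $\kappa u_L$ is feasible for slope $\kappa$. Comparing objective values and using (A8),
$$\kappa^{2/3}\{2d(0)-r(0)\}\ge2\kappa\,d(0)-\kappa^2r(0),$$
with equality at $\kappa=1$. Equating derivatives there gives $d(0)=2r(0)$.

Finally let $\lambda>0$ and $\kappa=1$. Put $Y_j=\int B_j(dW-u_L\,dx)$, using periodic B-splines. The spline $(\lambda/2)\sum_j\operatorname{sign}(Y_j)B_j$ is feasible, so
$$\frac\lambda2\sum_j|Y_j|\le\int u_L\,dW-\int u_L^2.$$
Monotonicity of $x+u_L(x)$ gives $Y_0-Y_1\ge\int(B_0-B_1)\,dW-\lambda^2$. Therefore
$$d(\lambda)-r(\lambda)\ge\tfrac14E\Big\{\int(B_0-B_1)\,dW-\lambda^2\Big\}_+>0.\qquad∎$$

### Empirical process bounds

Put $\delta=1/k_n$ and $a=(n\delta)^{-1/2}$. Then $a^2=k_n/n$ and $\delta=o(n^{-1/5})$. Either $h=\delta$, or $h<\delta=a=n^{-1/3}$. Partition $[\sigma,\tau]$ into cells with lengths in $[\delta,2\delta]$.

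Let $\Theta=\mathcal R\times\mathcal G_0$. If $D$ is the cone, require in addition that $g(t)-g(s)\ge s_0\min g_0'/4$ whenever $t-s\ge s_0$. The set $\Theta$ is convex, and $y(\theta)$ stays in a compact subset of $D$ for $\theta\in\Theta$.

Let $\xi_k(\theta)=(\ell_k,\eta_k)$, with the derivatives evaluated at $y(\theta)$ and $\zeta$ held fixed. Define the vector measure
$$M_\theta(I)=(\mathbb P_n-P)\sum_k\xi_k(\theta)1_I(T_k),$$
with components $M^\ell_\theta$ and $M^\eta_\theta$. Put
$$\omega(I)=(a\delta)^{-1}\sup_{\theta\in\Theta,\ I'\subset I}|M_\theta(I')|.$$
Define $\omega'(I)$ in the same way from $M_\theta-M_{\theta_0}$, restricting to $\|\theta-\theta_0\|\le\sqrt a$. Finally, let
$$w_t(x)=(a\delta)^{-1}M_{\theta_0}((t,t+\delta x]),$$
with the usual sign for $x<0$. Let $x_0(t)$ be the fractional part of $(t-\sigma)/h$. It is omitted when $h=0$.

**Lemma A3.** Under C1–C5 the following hold, with sums and maxima taken over cells.

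(i) $\delta\sum\omega(I)^4\le C+o_r(1)$ and $\delta\sum\omega'(I)^2=o_r(1)$.

(ii) $\max\omega(I)=o_r(\delta^{-1/4})$. Also $\omega(I^\circ)=o_r(1)$ for the two end intervals $I^\circ$ of length $n^{-1/2}$.

(iii) $(\mathbb P_n-P)\sum_k\xi_k(\theta)\{\gamma^TZ+\phi(T_k)\}=o_r(a)$, uniformly over $\theta\in\Theta$, $|\gamma|\le1$, and $\phi$ with supremum and variation at most one.

(iv) Let $\Psi(t,x_0,w)$ be bounded and Lipschitz, using the supremum norm of $w$ on a compact interval. The average of $\Psi(t,x_0(t),w_t)$ over $t\in[\sigma,\tau]$ is $E\Psi(t,x_0,W_t)+o_r(1)$. In this expectation $t$ and $x_0$ are independent and uniform. Given them, $W_t$ is Brownian motion with covariance $\Gamma(t)=\langle\xi_k(\theta_0)\xi_k(\theta_0)^T\rangle(t)$.

The same statements hold for $\mathbb P_n^*$, with $2\Gamma$ in place of $\Gamma$.

*Proof.* Theorems 2.14.2 and 2.14.5 of van der Vaart and Wellner (1996) give, for a class $\mathcal F$ with envelope $F$, every $n$, and $q\ge2$,
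$$\Big\|\sup_{\mathcal F}|n(\mathbb P_n-P)f|\Big\|_q\le C_q\Big[\sqrt n\int_0^{\|F\|_2}\{1+\log N_{[\,]}(\epsilon,\mathcal F,L_2(P))\}^{1/2}d\epsilon+n^{1/q}\|F\|_q\Big].\tag{A9}$$
This bound also holds for $\mathbb P_n^*$. If subject $i$ is drawn $m_i$ times, then
$$n(\mathbb P_n^*-P)f=\sum_{j\ge1}\ \sum_{i:\,m_i\ge j}\{f(X_i)-Pf\}.$$
Apply (A9) to each inner sum given the $m_i$, and use $P(m_i\ge j)\le1/j!$. The constant is multiplied by at most $\sum_j(j!)^{-1/q}$.

The class defining $\omega(I)$ has envelope $CG\sum_k1_I(T_k)$, whose $L_q$ norm is $O(|I|^{1/q})$. The variables $\xi_k$ are Lipschitz in $y$ with constant $CG$. Bounded monotone functions have $L_2$ bracketing entropy $O(1/\epsilon)$ uniformly over probability measures (ibid., Theorem 2.7.5). Apply this to the measure
$$B\mapsto|I|^{-1}E\Big\{G^2\sum_{j,k}1_I(T_k)1_B(T_j)\Big\},$$
which has bounded mass. Bracketing $\beta$ and the endpoints of $I'$ as well, we get $\log N_{[\,]}(\epsilon|I|^{1/2})\le C/\epsilon$. Hence
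$$\|\omega(I)\|_q\le C_q(|I|/\delta)^{1/2}\qquad\text{whenever }|I|\ge1/n.\tag{A10}$$
This proves (ii). Taking $I=[\sigma,\tau]$, repeating the argument with $\xi_kZ^T$, and using (A1) proves (iii).

Monotonicity turns $L_2$ convergence to $g_0$ into uniform convergence on compact subsets of $(\sigma,\tau)$. By C2, for cells in such a subset, the class defining $\omega'$ has an envelope of $L_2$ norm $o(\sqrt\delta)$. Thus (A9) and (A10) give $E\,\delta\sum\omega'(I)^2\to0$.

For concentration we use a consequence of Burkholder's inequality. If $Y$ is a function of independent variables and $Y^{(i)}$ results from resampling the $i$th, then
$$\|Y-EY\|_q\le C_q\Big(\sum_i\|Y-Y^{(i)}\|_q^2\Big)^{1/2}.\tag{A11}$$
Replacing a subject changes boundedly many $\omega(I)$ and $\omega'(I)$, each by at most $C(G_i+G_i')(n\delta)^{-1/2}$. By (A10), $\|\max\omega(I)\|_q=O(\delta^{-1/12})$ for every $q$. So both sums in (i) differ from their means by $O(\delta^{1/4})$ in every $L_q$. This proves (i).

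For (iv), fix an interior $t$. A subject has two visits within $O(\delta)$ of $t$ with probability $O(\delta^2)$. Lyapunov's theorem and C5 therefore give the finite-dimensional limits of $w_t$. For the bootstrap, condition on the $m_i$ and use $n^{-1}\sum m_i^2\to2$ in probability. Tightness follows from (A10) with $q=4$ on intervals of length $\epsilon\delta$. The offsets are equidistributed, so the expectation of the average converges as stated.

Replacing a subject changes the relevant part of $w_t$ only for $t$ in a set of measure $O(\delta)$. By (A11), the average differs from its mean by $O(\sqrt\delta)$ in every $L_q$.

For the bootstrap, apply (A11) to the $n$ subjects and the $n$ resampling indices together. The extra factors $m_i$ have bounded moments. ∎

### Proof of Theorem 2 (Second-Order Expansion)

Countably many functions $\Psi$ in (iv) determine weak convergence, through finite-dimensional laws and moduli of continuity. It suffices to prove that the remainder is $o(a^2)$ along every deterministic sequence of samples for which the countably many $o_r$ statements of Lemma A3 hold with $o$. Indeed, a diagonal argument then shows that, for each $\epsilon$, smallness of finitely many of these quantities forces the remainder below $\epsilon a^2$ for large $n$. We fix such a sequence.

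Let $g_n$ and $\phi_n$ have as coefficients the values of $g_0$ and $\phi^*$ at the sites. By C4 and reproduction of linear functions, $g_n-g_0$ and $\phi_n-\phi^*$ have supremum and variation $o(a)$ on each cell, uniformly. Write $\theta_n=(\beta_0,g_n)$, $e=\hat g-g_n$, and
$$\psi_\theta(\gamma,\phi)=\sum_j\ell_j(y(\theta))\{\gamma^TZ+\phi(T_j)\}.$$

*Step 1: Rate of convergence.* Call a cell regular unless $h<\delta$ and it is the first or last cell. Put $v_I=1+[e]_I/a$. By (A3), as in (A4),
$$\delta\sum_{I\text{ regular}}v_I^2\le C(1+\|e\|^2/a^2).\tag{A12}$$
Call $\phi$ *controlled* if $[\phi]_{I'}\le C(a+[e]_{I'})$ on every subinterval $I'$ of a cell. For such $\phi$, for $\theta\in\Theta$, and for $I'\subset I$,
$$\Big|\int_{I'}\phi\,dM_\theta\Big|\le\begin{cases}Ca^2\delta\,\omega(I)v_I,&I\text{ regular},\\ o(a)(a+\|e\|),&\text{otherwise}.\end{cases}\tag{A13}$$
The first bound is (A1). For the second, split $I$ into $I^\circ$ and the rest. On $I^\circ$ we have $[e]\le C$. On the rest, (A3) with $x=n^{-1/2}$ gives $[e]\le C(a+n^{1/4}\|e\|)$. Now use (ii) and $\delta=a=n^{-1/3}$.

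The midpoint $\theta'=(\hat\theta+\theta_n)/2$ lies in $\Theta$. By concavity, $\mathbb P_n\psi_{\theta'}(\hat\theta-\theta_n)\ge0$. By C2 and C3,
$$P\psi_{\theta'}(\hat\theta-\theta_n)\le-c\|\hat\theta-\theta_n\|^2+o(a)\|\hat\theta-\theta_n\|.$$
By (i), (iii), (A12), and (A13), the empirical part is at most $Ca(a+\|\hat\theta-\theta_n\|)$. Hence
$$\|\hat\theta-\theta_0\|=O(a).\tag{A14}$$

By (A3), the coefficients of $e$ tend to zero uniformly on compact subsets of $(\sigma,\tau)$. Thus eventually $\hat\theta\in\Theta$ and $\hat\beta$ is interior. For $h>0$, all these coefficients are $O(ah^{-1/2})$, which proves the assertion about $M_0$ in Remark 1.

*Step 2: Score equations.* Given $\phi\in C^1$, choose $\chi\in C^1[-M_0,M_0]$ with $\chi\circ g_0=\phi$ and $\chi(\pm M_0)=0$. Let $\hat\phi$ have coefficients $\chi(\hat\alpha_j)$. For small $\epsilon$ of either sign, the map $x\mapsto x+\epsilon\chi(x)$ is increasing and fixes $\pm M_0$. Therefore
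$$\mathbb P_n\psi_{\hat\theta}(\gamma,\hat\phi)=0\quad\text{for all }\gamma.\tag{A15}$$
The function $\hat\phi$ has bounded variation and converges to $\phi$ in $L_2$. By (iii), (A14), and Taylor's theorem,
$$P\sum_{j,k}\ell_{jk}\{\gamma^TZ+\phi(T_j)\}\{y_k(\hat\theta)-y_k(\theta_0)\}=o(a).$$
The negative of this bilinear form is an equivalent inner product on $\mathbb R^p\times L_2$, and $C^1$ is dense in $L_2$. Consequently
$$\hat\beta-\beta_0=o(a),\qquad e/a\to0\text{ weakly in }L_2.\tag{A16}$$

We claim that
$$\mathbb P_n\psi_{\hat\theta}(0,\phi)=\int(-\bar Ae+\varrho)\phi\,dt+\int\phi\,dM^\ell_{\hat\theta},\tag{A17}$$
where $c\le\bar A\le C$, $\bar A\to A$ uniformly on compact subsets of $(\sigma,\tau)$, and $\|\varrho\|=o(a)$.

In the $j$th term of the population score, first replace $\hat g(T_j)$ by $g_0(T_j)$. The segment traversed stays in a compact subset of $D$. For the cone, this follows from separation, monotonicity, and interior uniform convergence. The mean value theorem gives the term $-\bar A(\hat g-g_0)$, with the stated properties by C2 and C3.

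Next expand in $\beta$ and in the other coordinates. The resulting density is $O(|\hat\beta-\beta_0|+a^2)$, plus an integral operator with bounded kernel applied to $\hat g-g_0$. That operator is compact, so (A16) makes the sum $o(a)$ in $L_2$. Absorbing $\bar A(g_n-g_0)$ into $\varrho$ proves the claim.

*Step 3: The functions $(e/a)^2$ are uniformly integrable.* For $B\ge1$, let $E_B$ be the union of the nonregular cells and the cells with $v_I>B$. Fix an integer $q$. By (A12),
$$\sum_{q<j\le2q}4^j|E_{2^j}|\le C+o(1).$$
So some $B=2^j$ in this range has $B^2|E_B|\le C/q+o(1)$.

Let $z$ have coefficients $\operatorname{sign}(e_j)(|e_j|-Ba)_+$. Then $z$ is controlled, vanishes off $E_B$, and satisfies $|e-z|\le Ba$. Also $\hat g-z\in\mathcal G_h$, because its coefficients are the medians of those of $g_n-Ba$, $\hat g$, and $g_n+Ba$. Hence $\mathbb P_n\psi_{\hat\theta}(0,-z)\le0$. By (A13), (A17), and Hölder's inequality,
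$$c\|z\|^2\le CBa|E_B|^{1/2}\|z\|+Ca^2|E_B|^{1/4}+o(a^2).$$
Thus $\|z/a\|^2\le C/q+o(1)$, while $|(e-z)/a|\le4^q$. Since $q$ is arbitrary, uniform integrability follows. As $e$ is bounded and tends to zero in measure, we also obtain $\int|e|^3=o(a^2)$.

*Step 4: Averaging.* From now on, $\chi$ and $\hat\phi$ are formed componentwise from $\phi^*$. Thus $\chi'(g_0)=\phi^{*\prime}/g_0'$.

The coefficients of $\hat\phi-\phi_n$ are bounded by $C|e_j|$. This function is controlled: if $h=\delta$ only boundedly many coefficients are active on a cell, and otherwise the variation of those of $g_n$ is $O(a)$. On compact subsets of $(\sigma,\tau)$, its coefficients active at $t$ equal $\{\chi'(g_0(t))+o(1)\}e_j$.

We show that, for continuous $k$,
$$\int ke^2=\frac1n\int k\frac V{A^2}r_n+o(a^2),\tag{A18}$$
$$\int e\,dM^\eta_{\theta_0}=\frac1n\int\frac UAd_n+o(a^2),\tag{A19}$$
$$\int(\hat\phi-\phi_n)\,dM^\ell_{\theta_0}=\frac1n\int\chi'(g_0)\frac VAd_n+o(a^2).\tag{A20}$$

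Pass to a subsequence on which $h/\delta$ converges and $n\delta^3$ converges in $[1,\infty]$. Let $t$ be uniform on $[\sigma,\tau]$. It is now the only source of randomness. Put $s=V^{1/2}/A$ and
$$u_t(x)=\frac{e(t+\delta x)}{a\,s(t)}.$$
In these coordinates the spacing is $h/\delta$ and the slope is $\kappa_n(t)=\{\nu_n(t)\delta\}^{3/2}$. These lie in the parameter range used above, for a fixed $M$.

Except for $t$ in a set of vanishing measure, (A17) says that $u_t$ is a solution on $[-\delta^{-1/2},\delta^{-1/2}]$ with noise
$$\frac1{V(t)^{1/2}a\delta}\Big[M^\ell_{\hat\theta}((t,t+\delta x])+\int_t^{t+\delta x}\{\varrho+(A(t)-\bar A)e\}\Big].$$
By (i), (A14), and the properties of $\varrho$ and $\bar A$, this noise differs from $V(t)^{-1/2}w_t^\ell$ by a term that tends to zero locally uniformly, in probability. The quantity $Q_n$ of Lemma A2 has bounded mean by (A14) and Fubini's theorem.

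Apply (iv), almost sure representation (van der Vaart and Wellner, 1996, Theorem 1.10.4), and Lemma A2. Jointly with $(t,w_t)$, the function $u_t$ converges in law to the tempered solution $u$ with noise $W=V(t)^{-1/2}W_t^\ell$. By (A2), $\int_0^1u_t\,dw_t$ converges as well. So does the corresponding integral of the rescaled $\hat\phi-\phi_n$, with the additional factor $\chi'(g_0(t))$.

Expectations also converge. For $\int_0^1u_t^2$ this follows from Step 3. For the other integrals, (i) and (A12) bound $\delta\sum\{\omega(I)v_I\}^{4/3}$ over regular cells, and (A13) makes the remaining cells negligible.

The process $W^\eta_t$ equals $U(t)V(t)^{-1/2}W$ plus an independent Brownian motion, which contributes mean zero. By (A7), (A8), and continuity, the conditional means of $\int_0^1u^2$ and $\int_0^1u\,dW$ given $t$ are the limits of $\delta r_n(t)$ and $\delta d_n(t)$. These sequences are bounded. Undoing the scaling, using Fubini's theorem and $a^2\delta=1/n$, gives (A18)–(A20). Every subsequence has a further subsequence of the kind considered, so they hold along the whole sequence.

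*Step 5: Expansion.* Put $S_\theta=\sum_j\ell_j(y(\theta))\zeta_j$. By (A15), componentwise,
$$\mathbb P_nS_{\hat\theta}=\mathbb P_n\psi_{\hat\theta}(0,\hat\phi-\phi^*).\tag{A21}$$

Expand $PS_{\hat\theta}$ to second order. By (5), the linear term is $-\mathcal J(\hat\beta-\beta_0)$. Quadratic terms involving $\hat\beta-\beta_0$ are $o(a^2)$ by (A16). So are those involving $e$ at two different visits, since they are quadratic forms of compact operators. The cubic remainder is $o(a^2)$ by Step 3. Hence
$$PS_{\hat\theta}=-\mathcal J(\hat\beta-\beta_0)+\tfrac12\int He^2+o(a^2).$$

With $\theta_x=\theta_0+x(\hat\theta-\theta_0)$,
$$S_{\hat\theta}-S=\int_0^1\sum_k\eta_k(\theta_x)\{y_k(\hat\theta)-y_k(\theta_0)\}\,dx.$$
Apply $\mathbb P_n-P$. The part involving $\hat\beta-\beta_0$ is $o(a^2)$ by (iii), and the part involving $g_n-g_0$ is $o(a^2)$ by (A1) and (i). Replacing $M_{\theta_x}$ by $M_{\theta_0}$ in the remaining part costs at most
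$$Ca^2\delta\sum_{I\text{ regular}}\omega'(I)v_I+o(a^2)=o(a^2).$$
Therefore
$$(\mathbb P_n-P)S_{\hat\theta}=\mathbb P_nS+\int e\,dM^\eta_{\theta_0}+o(a^2).$$

By (A17), Step 3, and the same replacements, the right side of (A21) is
$$-\int A\chi'(g_0)e^2+\int(\hat\phi-\phi_n)\,dM^\ell_{\theta_0}+o(a^2).$$
Substituting (A18)–(A20) gives $\mathcal J(\hat\beta-\beta_0)=\mathbb P_nS+\mathcal Jb(n,h)+o(a^2)$.

For the bootstrap, the whole argument applies with $V$ and $U$ doubled. In (7), this has the same effect as replacing $n$ by $n/2$. ∎

### Proof of Theorem 3 (Normal and Bootstrap Approximations)

By C4, $n^{-2/5}=o(\epsilon_n)$. The Berry–Esseen theorem approximates the law of the standardized linear term by $\Phi$ with error $O(n^{-1/2})$. The standardized remainder is $o_r(\epsilon_n)$. The first distribution function is therefore $\Phi(z-\mu_n)+o(\epsilon_n)$ uniformly in $z$, and Taylor's theorem gives the first expansion.

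Now subtract the two expansions in Theorem 2. By Markov's inequality, for each $\epsilon>0$, the conditional probability that the standardized remainder exceeds $\epsilon\epsilon_n$ is $o_r(n^{-1})$. The sample variance of $\gamma^T\mathcal J^{-1}S$ is $s_\gamma^2+o_r(n^{-2/5})$, and its sample third absolute moment is at most $C+o_r(1)$. The conditional Berry–Esseen theorem gives the second expansion. The relations between $\mu_n$ and $\mu_n^*$ follow from (8) and (9). ∎

### Proof of Theorem 4 (Bias Correction)

We have $\nu_{n/2}=2^{-1/3}\nu_n$, so $\nu_{n/2}h'=\nu_nh\{1+o(1)\}$. Theorem 1 and (7) give
$$b(n/2,h')=2^{2/3}b(n,h)+o(k_n/n).$$
Apply Theorem 2 to each half. The average of their linear terms is $\mathcal J^{-1}\mathbb P_nS$, so
$$\bar\beta-\hat\beta=(2^{2/3}-1)\,b(n,h)+o_r(k_n/n).$$
This proves the expansion of $\tilde\beta$.

By Theorem 3, the standardized bootstrap quartiles are $\pm\Phi^{-1}(3/4)+\mu_n^*+o_r(\epsilon_n)$. Hence $\hat s_\gamma/s_\gamma=1+o_r(\epsilon_n)$. The last assertion follows from the Berry–Esseen theorem and the boundedness of $z\Phi'(z)$. ∎

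## REFERENCES

Alberti, G., and Müller, S. (2001), "A New Approach to Variational Problems with Multiple Scales," *Communications on Pure and Applied Mathematics*, 54, 761–825.

Cattaneo, M. D., Jansson, M., and Ma, X. (2019), "Two-Step Estimation and Inference with Possibly Many Included Covariates," *Review of Economic Studies*, 86, 1095–1122.

Cheng, G., and Huang, J. Z. (2010), "Bootstrap Consistency for General Semiparametric M-Estimation," *The Annals of Statistics*, 38, 2884–2915.

Cheng, G., and Kosorok, M. R. (2008), "General Frequentist Properties of the Posterior Profile Distribution," *The Annals of Statistics*, 36, 1819–1853.

Dai, R., Song, H., Barber, R. F., and Raskutti, G. (2020), "The Bias of Isotonic Regression," *Electronic Journal of Statistics*, 14, 801–834.

Dalalyan, A. S., Golubev, G. K., and Tsybakov, A. B. (2006), "Penalized Maximum Likelihood and Semiparametric Second-Order Efficiency," *The Annals of Statistics*, 34, 169–201.

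de Boor, C. (2001), *A Practical Guide to Splines* (rev. ed.), New York: Springer.

Durot, C. (2007), "On the $L_p$-Error of Monotonicity Constrained Estimators," *The Annals of Statistics*, 35, 1080–1104.

Groeneboom, P. (1989), "Brownian Motion with a Parabolic Drift and Airy Functions," *Probability Theory and Related Fields*, 81, 79–109.

Groeneboom, P. (2011), "Vertices of the Least Concave Majorant of Brownian Motion with Parabolic Drift," *Electronic Journal of Probability*, 16.

Groeneboom, P., and Wellner, J. A. (2001), "Computing Chernoff's Distribution," *Journal of Computational and Graphical Statistics*, 10, 388–400.

Huang, J. (1996), "Efficient Estimation for the Proportional Hazards Model with Interval Censoring," *The Annals of Statistics*, 24, 540–568.

Kosorok, M. R. (2008), "Bootstrapping the Grenander Estimator," *IMS Collections*, 1, 282–292.

Lu, M., Zhang, Y., and Huang, J. (2009), "Semiparametric Estimation Methods for Panel Count Data Using Monotone B-Splines," *Journal of the American Statistical Association*, 104, 1060–1070.

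Meyer, M., and Woodroofe, M. (2000), "On the Degrees of Freedom in Shape-Restricted Regression," *The Annals of Statistics*, 28, 1083–1104.

Quenouille, M. H. (1949), "Approximate Tests of Correlation in Time-Series," *Journal of the Royal Statistical Society*, Ser. B, 11, 68–84.

Ren, H. (2026), "Statistical Inference for Additive Monotone Models under the Fixed Lattice Design," arXiv:2609.08448.

Sen, B., Banerjee, M., and Woodroofe, M. (2010), "Inconsistency of Bootstrap: The Grenander Estimator," *The Annals of Statistics*, 38, 1953–1977.

Tang, R., Banerjee, M., and Kosorok, M. R. (2012), "Likelihood Based Inference for Current Status Data on a Grid: A Boundary Phenomenon and an Adaptive Inference Procedure," *The Annals of Statistics*, 40, 45–72.

van der Vaart, A. W., and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, New York: Springer.

Wellner, J. A., and Zhang, Y. (2007), "Two Likelihood-Based Semiparametric Estimation Methods for Panel Count Data with Covariates," *The Annals of Statistics*, 35, 2106–2142.

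Zhang, Y. (2002), "A Semiparametric Pseudolikelihood Estimation Method for Panel Count Data," *Biometrika*, 89, 39–48.
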